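\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[sort&compress,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumptionalt}{Assumption}
\newenvironment{assumptionp}[1]{\renewcommand\theassumptionalt{#1}\assumptionalt}{\endassumptionalt}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\var}{var}

\title{Causal Clustering with More Treatments than Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal clustering groups units by their counterfactual mean outcomes under $q$ treatments. Existing guarantees for its hierarchical and density-based versions are driven by the errors of $q$ outcome regressions, and so need $q=o(n)$ for a sample of size $n$. We determine how far they can be improved when $q$ grows. We use the root-mean-square distance, and assume bounded outcomes, H\"older smoothness $s\le1$ in $d$ covariates, a lower bound on local covariate mass, and propensity scores within constant factors of $1/q$. For a fixed set of units and known propensity scores, the minimax rate for linkages and density-based merge heights is $(\sqrt q/n)^{s/(2s+d)}$. For unknown propensity scores, the exponent depends on the constant factor $R>1$ by which these quantities may be distorted. The rate gains the term $(q^{m-1}/n^m)^{s/(4s+md)}$, where $m\ge4$ is the least degree of a polynomial divisible by $u^2v^2$ that stays between $1$ and $R^2$ as $u,v$ range over the rescaled propensity scores. Upper and lower bounds match up to constants. As a consequence, subgroups with between-to-within distance ratio $R$ can be recovered at every fixed separation if and only if $q=o(n^2)$ when the propensity scores are known. When they are unknown and $R$ avoids a sequence of critical values, the condition is $q=o(n^{m/(m-1)})$, which is at best $q=o(n^{4/3})$.
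\end{abstract}

\section{Introduction}

\subsection{Causal Clustering with Many Treatments}

Units often respond differently to the same treatments, and the subgroups that respond alike are rarely known in advance. Causal clustering \citep{kkk,kkwk} looks for them by clustering the vectors
\[
\mu(x)=[\mu_1(x),\ldots,\mu_q(x)]^\top,\qquad \mu_a(x)=\E(Y^a\mid X=x),
\]
where $Y^a$ is the potential outcome under treatment $a$ and $X$ is a vector of covariates. The approach is most attractive when the treatments are too many to inspect one by one, as with providers, drug combinations or message variants.

\citet{kkwk} analyze hierarchical and density-based clustering of an estimate $\widehat\mu$. Their Proposition 3.1 bounds the error of the single, average and complete linkages by a multiple of $\sum_a\|\widehat\mu_a-\mu_a\|_\infty$, and regression errors enter their Theorems 3.2 and 4.1 in a similar way. They conclude that the regression error is the price of clustering counterfactual quantities, and leave more efficient estimators to future work. This price is highest in the setting that motivates the method. Each arm receives about $n/q$ observations, so for $s$-smooth regressions in $d$ covariates even the average error over the arms is at best of order
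\begin{equation}\label{eq:reg}
r_{\rm reg}=1\wedge(q/n)^{s/(2s+d)}
\end{equation}
in the worst case \citep{stone}. Bias-corrected methods are available for k-means and related summaries \citep{kkk,ohnishi}, with $q$ fixed. \citet{kramer} allow $q$ to be large and study the mean potential outcomes themselves. We know of no minimax theory for causal clustering with growing $q$.

\subsection{Clustering from Shared Treatments}

Linkage and density-based algorithms only need the distances between units. A squared distance is an average over the arms, and it can be learned from the few arms that happen to be assigned more than once. When the propensity scores are known, pairs of observations that share an arm suffice. This replaces $q$ by $\sqrt q$ in \eqref{eq:reg}, and allows $q$ to be almost as large as $n^2$.

Our main results concern unknown propensity scores. These appear neither in the target nor in the plug-in method, yet they change the minimax rate. To see why, suppose that an arm has mean outcomes $\theta,\theta'$ and propensity scores $u/q,v/q$ at two covariate values. A statistic that uses $k$ observations of this arm near the first value and $l$ near the second sees the arm with weight $u^kv^l$. The three terms of $(\theta-\theta')^2$ must carry the same weight if they are to cancel when $\theta=\theta'$. The term $\theta^2$ needs $k\ge2$ and the term $\theta'^2$ needs $l\ge2$, so four observations must share the arm. The resulting weight $u^2v^2$ distorts the distance. The weight can be flattened by using arms shared by five or more observations, but such arms are rarer.

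We prove that this trade-off is unavoidable, and that a polynomial approximation problem gives the exact distortions at which the rate changes. Under the overlap, smoothness ($s\le1$) and design conditions of Section~\ref{sec:framework}, Theorem~\ref{thm:minimax} gives the minimax rate for a fixed set of units, for every $n$, $q$ and distortion $R>1$. Theorem~\ref{thm:recovery} shows that the same critical values govern the recovery of a target clustering. Thus a constant-factor change in how well the subgroups are separated can change the required sample size by a power of $q$.

Several ingredients have precedents. The $\sqrt q$ scaling is classical in signal detection \citep{ingster}. Learning inner products from pairs of observations is the basis of sparse functional data analysis \citep{yao} and one-sided matrix completion \citep{cao}. Deciding whether two strata are at distance zero is a test of conditional independence given the arm, and our degree-four statistic is of the type that \citet{cdks} use for such tests. The duality between polynomial approximation and moment matching comes from functional estimation \citep{lns,cailow,wuyang}, and \citet{zeng} use moment matching for average effects with many covariate categories. The role of $m$-fold collisions appears in \citet{rrss}, and an exponent that depends on a multiplicative approximation factor is known for entropy \citep{bdkr}. To our knowledge, the critical distortions and the matching rates below are new.

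\section{Framework}\label{sec:framework}

We observe $n$ independent copies of $(Y,A,X)\sim\Pb$, with $Y\in[-1,1]$, $A\in\{1,\ldots,q\}$, $q\ge2$, and $X\in[0,1]^d$. The units to be clustered have given covariate values $x_1,\ldots,x_N$, with $N\ge2$. As in \citet{kkwk}, we assume consistency ($Y=Y^A$) and no unmeasured confounding ($A$ is independent of $Y^a$ given $X$), so that $\mu_a(x)=\E(Y\mid X=x,A=a)$. Let $\pi_a(x)=\Pb(A=a\mid X=x)$. The model consists of all distributions that satisfy three further conditions.

\begin{assumptionp}{A1}[overlap]\label{a1}
$q\pi_a(x)\in I=[\kappa_0,\kappa_1]$ for all $a$ and $x$, where $0<\kappa_0<1<\kappa_1<\infty$.
\end{assumptionp}
\begin{assumptionp}{A2}[smoothness]\label{a2}
$|\mu_a(x)-\mu_a(x')|\le\|x-x'\|_\infty^s$ for all $a,x,x'$, where $0<s\le1$.
\end{assumptionp}
\begin{assumptionp}{A3}[design]\label{a3}
$\Pb(\|X-x_i\|_\infty\le h)\ge c_0h^d$ for all $i$ and $0<h\le1$, where $0<c_0\le1/3$.
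\end{assumptionp}

No smoothness is imposed on $\pi$. We say that $\pi$ is \emph{known} if estimators may depend on it, as in a randomized experiment, and \emph{unknown} otherwise. Estimators may be randomized. We scale the Euclidean distance so that it stays bounded as $q$ grows:
\[
D_{ij}=\Big[\frac1q\sum_{a=1}^q\{\mu_a(x_i)-\mu_a(x_j)\}^2\Big]^{1/2}\in[0,2].
\]
The average runs over all arms, including those that are never observed.

\textbf{Notation.} We write $\kappa=\kappa_1/\kappa_0$, and $\wedge$, $\vee$ for minimum and maximum. For an integer $m\ge2$ let
\[
h_m=\Big(\frac{q^{m-1}}{n^m}\Big)^{1/(4s+md)},\qquad r_m=1\wedge h_m^s,\qquad \eps_m=r_2\vee r_m.
\]
We define $r_\infty$ and $\eps_\infty$ in the same way from $h_\infty=(q/n)^{1/d}$. Note that $\eps_2=1\wedge(\sqrt q/n)^{s/(2s+d)}$, and that $h_m$ is the root of
\begin{equation}\label{eq:root}
q\,h^{4s}\,(nh^d/q)^m=1 .
\end{equation}
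Constants in $\lesssim$ and $\asymp$ may depend on $s,d,c_0,\kappa_0,\kappa_1,m$ and the factor $R$ introduced below. They depend on $N$ and $x_1,\ldots,x_N$ only in statements that fix the units, and never on $n$ or $q$. Finally, $(K)_k=K(K-1)\cdots(K-k+1)$.

\section{Hierarchical Causal Clustering}\label{sec:hier}

The next definition lets us treat the usual linkages together.

\begin{definition}[Linkage Statistic]
A real function $F$ of the nonnegative array $D=(D_{ij})_{i<j}$ is a linkage statistic if it is nondecreasing in each entry and $F(cD+t)=cF(D)+t$ for all scalars $c,t\ge0$.
\end{definition}

Examples are the single, average and complete linkages between two given disjoint sets of units, and the height at which two units merge in the single-linkage dendrogram. For $R\ge1$ we measure the error of an estimate $\widehat z$ of $z\ge0$ by
\[
\ell_R(\widehat z,z)=\text{the distance from $\widehat z$ to the interval }[z,Rz].
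\]
This is the additive error that remains once a distortion by the factor $R$ is allowed, and $\ell_1$ is the absolute error. The minimax risk is
\[
\mathfrak M_R(F)=\inf_{\widehat F}\sup_{\Pb}\E\,\ell_R\{\widehat F,F(D)\},
\]
with the supremum over Assumptions \ref{a1}--\ref{a3}.

\begin{definition}[Critical Distortions]\label{def:crit}
$R_m$ is the least $R\ge1$ for which some polynomial $W(u,v)$ of total degree at most $m$, divisible by $u^2v^2$, satisfies $1\le W\le R^2$ on $I^2$. For $m\le3$ there is no such polynomial, and we set $R_m=\infty$.
\end{definition}

For $m\ge4$ the least value is attained, by compactness. The sequence is nonincreasing, and by rescaling it depends on $I$ only through $\kappa$.

\begin{proposition}\label{prop:crit}
Let $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $c_\kappa=(\kappa^5-1)/(\kappa^4-1)$. Then
\[
R_4=\kappa^2,\qquad R_5^2=\frac{4^4c_\kappa^5}{5^5(c_\kappa-1)},\qquad R_m\ge\frac{1+\rho^m}{1-\rho^m},\qquad \lim_{m\to\infty}(R_m-1)^{1/m}=\rho .
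\]
\end{proposition}

All proofs are in the Appendix. The proposition shows that $R_m$ tends to $1$ without reaching it, so there are infinitely many distinct critical distortions.

We now construct an estimator $\widehat D_{ij}$ of order $m$. Let $h=h_2\vee h_m$, and return $0$ if $h>1$. Otherwise put $M=c_0nh^d/9$ and $\lambda=M/q$, and draw independent $M_1,M_2\sim{\rm Poisson}(M)$. From one half of the sample keep the first $M_1$ observations with $\|X-x_i\|_\infty\le h$. From the other half keep the first $M_2$ with $\|X-x_j\|_\infty\le h$. Return $0$ if either half has too few. Otherwise return $\widehat D_{ij}=(\widehat T\vee0)^{1/2}$, where $\widehat T$ is computed from the two local samples as follows.

\emph{Known $\pi$, $m=2$.} Give observation $k$ the mark $\zeta_k=\pm Y_k/\pi_{A_k}(X_k)$, with the plus sign in the first local sample and the minus sign in the second. Pool the two samples and set
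\[
\widehat T=\frac1{qM^2}\sum_{k\ne l}\mathbf 1(A_k=A_l)\,\zeta_k\zeta_l .
\]

\emph{Unknown $\pi$, $m\ge4$.} Let $W=\sum_{k,l\ge2}c_{kl}u^kv^l$ attain $R_m$. In the first local sample, let $K_a$ be the number of observations in arm $a$, $\bar Y_a$ their mean outcome, and $U_a$ the mean product of outcomes over pairs of distinct ones. Define $K'_a,\bar Y'_a,U'_a$ from the second sample. Put $S_a=U_a+U'_a-2\bar Y_a\bar Y'_a$ if $K_a,K'_a\ge2$, and $S_a=0$ otherwise. Set
\[
\widehat T=\frac1q\sum_{a=1}^q\widehat W_aS_a,\qquad \widehat W_a=\sum_{k,l\ge2}c_{kl}\,\frac{(K_a)_k\,(K'_a)_l}{\lambda^{k+l}} .
\]
No outcome regression or propensity score is fitted.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions \ref{a1}--\ref{a3} hold. Let either $\pi$ be known, $m=2$ and $R=1$, or $\pi$ be unknown, $m\ge4$ and $R=R_m$. Then $\E\,\ell_R(\widehat D_{ij},D_{ij})^2\lesssim\eps_m^2$ for all $i<j$. Moreover, for each $\delta\in(0,1)$, the medians $\widetilde D_{ij}$ of such estimates over $O(\log(N/\delta))$ folds satisfy, with probability at least $1-\delta$,
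\begin{equation}\label{eq:sandwich}
D_{ij}-e\le\widetilde D_{ij}\le RD_{ij}+e\quad\text{for all }i<j,\qquad\text{where } e\lesssim\eps_m\log^{s/d}(N/\delta).
\end{equation}
\end{theorem}

The next theorem shows that the lowest order compatible with the allowed distortion is optimal, whichever linkage statistic is wanted.

\begin{theorem}\label{thm:minimax}
Fix distinct $x_1,\ldots,x_N$ and a linkage statistic $F$. Under Assumptions \ref{a1}--\ref{a3}, the following hold for all $n\ge1$ and $q\ge2$.
\begin{enumerate}
\item[(a)] If $\pi$ is known and $R\ge1$, then
\[
\mathfrak M_R(F)\asymp1\wedge\Big(\frac{\sqrt q}{n}\Big)^{\frac s{2s+d}} .
\]
\item[(b)] If $\pi$ is unknown, $R>1$, and $m\ge4$ is the integer with $R_m\le R<R_{m-1}$, then
\[
\mathfrak M_R(F)\asymp1\wedge\bigg\{\Big(\frac{\sqrt q}{n}\Big)^{\frac s{2s+d}}+\Big(\frac{q^{m-1}}{n^m}\Big)^{\frac s{4s+md}}\bigg\}.
\]
\end{enumerate}
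The lower bounds hold with $X$ uniform on $[0,1]^d$ and $Y\in\{-1,1\}$.
\end{theorem}

For bounded $q$ both rates are of order $r_{\rm reg}$, so the regression rate is then the correct price. For $q=n^\gamma$ with $0<\gamma\le1$, both are smaller than $r_{\rm reg}$ by a power of $n$. Not knowing $\pi$ costs nothing in rate while $q\le n^{4s/(4s+d)}$, since then $r_m\le r_2$. Beyond that point the second term in (b) dominates.

The theorem leaves out the absolute error when $\pi$ is unknown, and it uses the upper bound in Assumption \ref{a1}. In both of the remaining cases we obtain the exponent, which is the limit of (b) as $m\to\infty$.

\begin{proposition}\label{prop:limit}
In the setting of Theorem~\ref{thm:minimax}, let $\pi$ be unknown. Suppose that either $R=1$, or $R\ge1$ and Assumption \ref{a1} is weakened to $q\pi_a\ge\kappa_0$. Then for every $\eta>0$,
\[
n^{-\eta}\eps_\infty\lesssim\mathfrak M_R(F)\lesssim\eps_\infty,
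\]
where the first constant also depends on $\eta$.
\end{proposition}

One might hope that distortion affects only the heights of a dendrogram, and that its branches are easier to learn. We therefore turn to the recovery of a target clustering.

\begin{definition}[$(R,\Delta)$-Separation]
A partition of the units is $(R,\Delta)$-separated if the smallest distance between units in different clusters is at least $\Delta$, and is at least $R$ times the largest distance within a cluster.
\end{definition}

For $R>1$ and $\Delta>0$, such a partition has the good-neighborhood property used in \citep{blg,kkwk}, with both noise parameters equal to zero. A procedure \emph{recovers} the partition if it returns a hierarchy that has the partition as a pruning.

\begin{theorem}\label{thm:recovery}
Suppose that Assumptions \ref{a1}--\ref{a3} hold, and fix $R>1$. Let either $\pi$ be known and $m=2$, or $\pi$ be unknown and $R_m<R<R_{m-1}$.
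\begin{enumerate}
\item[(a)] There is a constant $C$ such that, with probability at least $1-\delta$, single, average and complete linkage applied to $\widetilde D$ recover every $(R,\Delta)$-separated partition with $\Delta\ge C\eps_m\log^{s/d}(N/\delta)$.
\item[(b)] Fix three distinct units. There is $c>0$ such that, for all $n,q$ and every procedure, some distribution has an $(R,c\,\eps_m)$-separated partition into two clusters that the procedure fails to recover with probability at least $1/3$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:threshold}
In the setting of Theorem~\ref{thm:recovery}, let $q$ depend on $n$. If $q=o(n^{m/(m-1)})$, then for every fixed $N$ and $\Delta>0$, the $(R,\Delta)$-separated partitions can be recovered with probability tending to one, uniformly over the model. Otherwise this is impossible for some fixed $\Delta>0$, even if $N=3$ and $X$ is uniform on $\{x_1,x_2,x_3\}$.
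\end{corollary}

In the last case the two subgroups make up one third and two thirds of the population. The thresholds are therefore not caused by small subgroups.

\section{Density-based Causal Clustering}\label{sec:density}

The level-set method of \citet{kkwk} keeps the units at which a kernel density estimate exceeds a given level, and links the retained units that lie within one bandwidth of each other. For the kernel that is constant on a ball, this gives the following graph. Given a bandwidth $b$ and $1\le k<N$, the vertices of $\mathcal G_{b,k}(D)$ are the units $i$ with $D_{il}\le b$ for at least $k$ other units $l$. Two vertices $i,j$ are joined if $D_{ij}\le b$. The clusters are the connected components.

\begin{definition}[Density-based Merge Height]
For $i\ne j$, $F_{ij,k}(D)$ is the least $b$ for which $i$ and $j$ lie in the same cluster of $\mathcal G_{b,k}(D)$.
\end{definition}

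Heights of this form also define the density-based hierarchies of \citep{cd,campello}.

\begin{corollary}\label{cor:density}
Suppose that Assumptions \ref{a1}--\ref{a3} hold.
\begin{enumerate}
\item[(a)] On the event \eqref{eq:sandwich}, for all $b$ and $k$, each cluster of $\mathcal G_{b,k}(D)$ lies in a cluster of $\mathcal G_{Rb+e,k}(\widetilde D)$, and each cluster of $\mathcal G_{b,k}(\widetilde D)$ lies in a cluster of $\mathcal G_{b+e,k}(D)$.
\item[(b)] For fixed distinct units, Theorem~\ref{thm:minimax} and Proposition~\ref{prop:limit} hold for every $F_{ij,k}$.
\end{enumerate}
\end{corollary}

The corollary concerns which units are grouped together. It does not locate the clusters in $\R^q$, which is what the Hausdorff bound of \citet{kkwk} does.

\section{A Worked Example}

Take Lipschitz regressions in two covariates, with $q\pi_a(x)\in[2/3,4/3]$. Then $\kappa=2$, and Proposition~\ref{prop:crit} gives $R_4=4$ and $R_5\approx1.702$. Table~\ref{tab} lists the resulting rates. For instance, with unknown $\pi$, subgroups with separation ratio $5$ can be recovered at every fixed $\Delta$ exactly when $n/q^{3/4}\to\infty$. For ratio $3$ the condition becomes $n/q^{4/5}\to\infty$. With known $\pi$ it is $n/q^{1/2}\to\infty$ for both.

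\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Setting & Distortion & Error tends to zero iff & Rate at $q=n$\\
\midrule
Regression error \eqref{eq:reg} & --- & $q=o(n)$ & $1$\\
Minimax, unknown $\pi$ & $R_5\le R<4$ & $q=o(n^{5/4})$ & $n^{-1/14}$\\
Minimax, unknown $\pi$ & $R\ge4$ & $q=o(n^{4/3})$ & $n^{-1/12}$\\
Minimax, known $\pi$ & $R\ge1$ & $q=o(n^2)$ & $n^{-1/8}$\\
\bottomrule
\end{tabular}
\caption{Rates for a linkage statistic of fixed units, with $s=1$, $d=2$ and $\kappa=2$.}\label{tab}
\end{table}

\section{Discussion}

With many treatments, subgroups can be found even though no single outcome regression can be estimated. How far this goes depends on whether the assignment mechanism is known. When it is unknown, the answer also depends on how the separation of the subgroups compares with the variation of the propensity scores.

The results have several limitations. They cover only $s\le1$ and the root-mean-square distance, and the estimators use the constants of the model. The lower bounds are for a fixed number of units, and we do not claim that the logarithm in \eqref{eq:sandwich} is sharp. When clusters contain many units, pooling them may allow smaller separations than pairwise distances do, although it cannot move the thresholds of Corollary~\ref{cor:threshold}. Proposition~\ref{prop:limit} leaves a factor $n^{o(1)}$ open, and Theorem~\ref{thm:recovery} does not settle recovery at the critical ratios $R=R_m$ themselves. Finally, smoothness of the propensity scores might improve the rates, and would be a natural next question.

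\section{Broader Impact}

This work is theoretical. When treatments outnumber observations, an analyst may learn that two groups respond differently without learning which treatment is best for either. Clusters found in this regime should not be read as treatment recommendations.

\appendix
\section*{\centerline{Appendix}}

\section{Polynomial Approximation and Moment Matching}

\subsection*{Proof of Proposition~\ref{prop:crit}}

Rescale so that $I=[1,\kappa]$. Then $R_m^2$ is the least ratio $\max W/\min W$ over polynomials of the stated form that are positive on $I^2$. For $m=4$, $W$ is a multiple of $u^2v^2$, which gives $R_4=\kappa^2$.

For $m=5$, let $w(t)=t^4(c_\kappa-t)$, and note that $c_\kappa>\kappa$. On $I$, $w$ takes its minimum $c_\kappa-1$ at both endpoints, and its maximum $4^4c_\kappa^5/5^5$ at the interior point $4c_\kappa/5$. By the inequality of arithmetic and geometric means, $W=u^2v^2\{c_\kappa-(u+v)/2\}$ satisfies
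\[
\sqrt{w(u)w(v)}\le W(u,v)\le w\{(u+v)/2\}.
\]
So $R_5^2\le\max w/\min w$. If some $\widetilde W$ had a smaller ratio, a multiple of $\widetilde W(t,t)$ would lie strictly between $\min w$ and $\max w$ on $I$. Its difference from $w$ would change sign twice on $I$. This is impossible, because the difference is $t^4$ times an affine function.

Next, suppose that $W$ attains $R_m$. The polynomial $R_m^2+1-2W(t,t)$ has degree at most $m$, is bounded in absolute value by $R_m^2-1$ on $I$, and equals $R_m^2+1$ at zero. Chebyshev's extremal property states that a polynomial of degree at most $m$ bounded by one on $[-1,1]$ is bounded by $|T_m|$ outside it, where $T_m$ is the Chebyshev polynomial. Hence
\[
R_m^2+1\le(R_m^2-1)\,T_m\Big(\frac{\kappa+1}{\kappa-1}\Big)=(R_m^2-1)\,\frac{\rho^m+\rho^{-m}}2,
\]
which rearranges to the third claim.

Finally, $u^{-2}$ is analytic inside the ellipse with foci $1,\kappa$ that passes through zero, whose Bernstein parameter is $1/\rho$. By Bernstein's theorem, the $k$th Chebyshev coefficient of $u^{-2}$ on $I$ is $O(\bar\rho^k)$ for each $\bar\rho\in(\rho,1)$. Multiply the series for $u^{-2}$ and $v^{-2}$, and keep the terms of total degree at most $m-4$. This gives a polynomial $Q$ with $u^2v^2Q=1+O(m\bar\rho^m)$ on $I^2$. So $R_m-1=O(m\bar\rho^m)$, and together with the third claim this proves the limit. \qed

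\medskip
The lower bounds rest on a dual description of $R_m$. Let $\Omega=I^2\times[-1,1]^2$, with points $(u,v,\theta,\theta')$, and let $f=(\theta-\theta')^2$. Let $V_k$ be the space of functions on $\Omega$ that are polynomials of total degree at most $k$ in $(u,v,u\theta,v\theta')$.

\begin{lemma}\label{lem:dual}
If $1\le R<R_k$, there are finitely supported probability measures $\nu_0,\nu_1$ on $\Omega$ such that
\begin{enumerate}
\item[(i)] $\int P\,d\nu_0=\int P\,d\nu_1$ for all $P\in V_k$;
\item[(ii)] they have the same $(u,v)$-marginal, and each is invariant under $(\theta,\theta')\mapsto(-\theta,-\theta')$;
\item[(iii)] $\int f\,d\nu_1>R^2\int f\,d\nu_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that no $P\in V_k$ satisfies $f\le P\le R^2f$ on $\Omega$. Suppose that one does, and let $P_l$ be its part that is homogeneous of degree $l$ in $(\theta,\theta')$. Replacing $(\theta,\theta')$ by $(t\theta,t\theta')$ and letting $t\to0$ gives $P_0=P_1=0$ and $f\le P_2\le R^2f$. We can write
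\[
P_2=u^2Q_1\theta^2+uvQ_2\theta\theta'+v^2Q_3\theta'^2,
\]
with $Q_1,Q_2,Q_3$ polynomials in $(u,v)$ of degree at most $k-2$. For each $(u,v)\in I^2$, this is a nonnegative quadratic form that vanishes at $(\theta,\theta')=(1,1)$. It therefore equals $W(u,v)f$, where $W=u^2Q_1=v^2Q_3$ and $1\le W\le R^2$. The identity $u^2Q_1=v^2Q_3$ holds on $I^2$, and hence as an identity of polynomials. So $u^2v^2$ divides $W$, and $R_k\le R$, a contradiction.

Choose a finite subset of $\Omega$ on which evaluation is injective on $V_k$. The $P$ that satisfy $f\le P\le R^2f$ on this subset form a compact set. By the finite intersection property, the constraints are already infeasible on some finite $\Omega_1\subset\Omega$. In $\R^{\Omega_1}$, the compact box $\{g:f\le g\le R^2f\}$ is then disjoint from the subspace of restrictions of $V_k$. Strict separation gives a signed measure $\gamma=\gamma_+-\gamma_-$ on $\Omega_1$ that annihilates $V_k$ and satisfies
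\[
0<\min_{f\le g\le R^2f}\int g\,d\gamma=\int f\,d\gamma_+-R^2\int f\,d\gamma_- .
\]
Since $1\in V_k$, we may scale $\gamma$ so that $\gamma_+$ and $\gamma_-$ are both probability measures. Replace each by its average with its image under $(\theta,\theta')\mapsto(-\theta,-\theta')$, a map that preserves $V_k$ and $f$. Let $\gamma_\pm^0$ be their images under $(u,v,\theta,\theta')\mapsto(u,v,0,0)$. Composition with this map sends $V_k$ into itself, so $\gamma^0_+-\gamma^0_-$ also annihilates $V_k$. The measures $\nu_1=(\gamma_++\gamma_-^0)/2$ and $\nu_0=(\gamma_-+\gamma_+^0)/2$ satisfy (i)--(iii).
\end{proof}

\section{Proofs}

\subsection*{Proof of Theorem~\ref{thm:upper}}

If $h>1$ then $\eps_m=1$, and the first claim is trivial. So let $h\le1$, which forces $n\ge2$. Put $\sigma=\{q(\lambda^2\wedge\lambda^m)\}^{-1/4}$. By \eqref{eq:root} and the definition of $\lambda$,
\begin{equation}\label{eq:sigma}
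\sigma\lesssim h^s=\eps_m,\qquad \frac1M=\frac1{q\lambda}\le\sigma^2 .
\end{equation}

\emph{Step 1: the local samples.} Let $B,B'$ be the sup-norm balls of radius $h$ around $x_i,x_j$. Each half has at least $n/3$ observations, so the number that fall in its ball is binomial with mean at least $3M$. By Chebyshev's inequality, this number is below $2M$ with probability at most $3/M$, and $M_1$ or $M_2$ exceeds $2M$ with probability at most $2/M$. Returning zero costs at most $2$, so the event that a half has too few observations adds $O(\sigma^2)$ to the squared risk. We may therefore extend both halves to infinite sequences. The local samples are then independent Poisson samples of mean size $M$ from $\Pb(\cdot\mid X\in B)$ and $\Pb(\cdot\mid X\in B')$, and different arms are independent.

In Steps 2 and 3 we define averages $\theta_a,\theta'_a$ of $\mu_a$ over $B,B'$. With $\tau_a=\theta_a-\theta'_a$ and $\bar D^2=q^{-1}\sum_a\tau_a^2$, Assumption \ref{a2} gives $|\bar D-D_{ij}|\le2h^s$. We show that $T=\E\widehat T$ satisfies
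\begin{equation}\label{eq:mv}
\bar D^2\le T\le R^2\bar D^2,\qquad \var(\widehat T)\lesssim\sigma^2T+\sigma^4 .
\end{equation}

\emph{Step 2: known $\pi$.} Let $\theta_a=\E\{\mu_a(X)\mid X\in B\}$, and define $\theta'_a$ from $B'$. The marks in arm $a$ form a Poisson process with
\[
\alpha_1:=\E\sum_k\zeta_k=M\tau_a,\qquad \alpha_2:=\E\sum_k\zeta_k^2\le2Mq/\kappa_0 .
\]
For such a process, $\sum_{k\ne l}\zeta_k\zeta_l$ has mean $\alpha_1^2$ and variance $4\alpha_1^2\alpha_2+2\alpha_2^2$. The variance formula follows by sorting the terms of the square according to the number of shared indices. Summing over the arms gives $T=\bar D^2$ and $\var(\widehat T)\lesssim T/M+q/M^2$. Since $q/M^2=\sigma^4$, this proves \eqref{eq:mv}.

\emph{Step 3: unknown $\pi$.} Let $\theta_a=\E(Y\mid A=a,X\in B)$ and $u_a=q\Pb(A=a\mid X\in B)\in I$. Define $\theta'_a$ and $v_a$ from $B'$. The counts $K_a,K'_a$ are independent Poisson variables with means $\lambda u_a,\lambda v_a$. We drop the subscript $a$ for now.

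Given $K,K'\ge2$, the outcomes are independent with means $\theta,\theta'$. Marking with a circle the statistics computed from centered outcomes, we have
\[
S=\tau^2+2\tau(\bar Y_\circ-\bar Y'_\circ)+U_\circ+U'_\circ-2\bar Y_\circ\bar Y'_\circ .
\]
Hence
\[
\E(S\mid K,K')=\tau^2,\qquad \var(S\mid K,K')\lesssim\tau^2\Big(\frac1K+\frac1{K'}\Big)+\frac1{K^2}+\frac1{K'^2}.
\]
The weight $\widehat W$ vanishes unless $K,K'\ge2$, and $\E\widehat W=W(u,v)$ because $\E(K)_k=(\lambda u)^k$. Thus $T=q^{-1}\sum_aW(u_a,v_a)\tau_a^2$, which gives the first part of \eqref{eq:mv}.

For the variance, put $w_k=(K)_k/\lambda^k$. The Poisson factorial moments give
\begin{equation}\label{eq:fact}
\E w_k^2=\sum_{r=0}^k\binom kr^2r!\,u^{2k-r}\lambda^{-r}.
\end{equation}
If $\lambda\le1$, then \eqref{eq:fact} implies $\E\widehat W^2\lesssim\lambda^{-m}$. As $|S|\le4$, we get $\var(\widehat T)\lesssim1/(q\lambda^m)=\sigma^4$.

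If $\lambda>1$, then \eqref{eq:fact} implies $\var(\widehat W)\lesssim1/\lambda$. Also, for $k\ge2$ and $r\in\{0,1,2\}$,
\[
\E\{w_k^2K^{-r}\mathbf 1(K\ge2)\}\le\lambda^{-2k}\,\E K^{2k-r}\lesssim\lambda^{-r}.
\]
It follows that
\[
\var(\widehat WS)=\tau^4\var(\widehat W)+\E\{\widehat W^2\var(S\mid K,K')\}\lesssim\tau^2/\lambda+1/\lambda^2 .
\]
Summing over the arms gives $\var(\widehat T)\lesssim\bar D^2/(q\lambda)+\sigma^4$, and \eqref{eq:mv} follows from \eqref{eq:sigma}.

\emph{Step 4: square roots.} We have
\[
(\widehat D_{ij}-\sqrt T)^2\le|\widehat T-T|\wedge\frac{(\widehat T-T)^2}{T}.
\]
Use the first bound if $T\le\sigma^2$ and the second otherwise. By \eqref{eq:mv}, $\E(\widehat D_{ij}-\sqrt T)^2\lesssim\sigma^2$. Since $\ell_R(\sqrt T,D_{ij})\le2Rh^s$, the first claim follows.

\emph{Step 5: medians.} Let $L=\lceil8\log(N^2/\delta)\rceil$. If $n<L$, then $L^{s/d}\eps_m\ge1$ and $\widetilde D=0$ suffices. Otherwise use $L$ folds of size $\lfloor n/L\rfloor$, which multiplies $\eps_m$ by at most $(2L)^{s/d}$. By Markov's inequality, each fold's estimate satisfies \eqref{eq:sandwich} for a given pair with probability at least $3/4$, for some $e\lesssim L^{s/d}\eps_m$. By Hoeffding's inequality, the median fails to do so with probability at most $\exp(-L/8)\le\delta/N^2$. A union bound over the pairs completes the proof. \qed

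\subsection*{Two Constructions}

Fix distinct $x_1,\ldots,x_N$, and let $b_0=\frac13\min_{i\ne j}\|x_i-x_j\|_\infty$. For $0<h\le1$ put
\[
\phi_i(x)=\Big(1-\frac{\|x-x_i\|_\infty}{b_0h}\Big)_+,\qquad t=c_1h^s,\qquad 0<c_1\le b_0^s/2 .
\]
The supports $B_i$ of the $\phi_i$ are disjoint. A function $t\sum_i\theta_i\phi_i$ with $|\theta_i|\le1$ is bounded by $1/2$. Its increments are at most $2t\{1\wedge\|x-x'\|_\infty/(b_0h)\}$, so it satisfies Assumption \ref{a2}.

Let $X$ be uniform on $[0,1]^d$. Given $X$, let the $Y^a\in\{-1,1\}$ have means $\mu_a(X)$ and be independent of $A$. The only properties of the law of $X$ that we use are Assumption \ref{a3} and
\begin{equation}\label{eq:p}
p:=\Pb\Big(X\in\bigcup_iB_i\Big)\lesssim h^d .
\end{equation}
A \emph{mixture} is the law of the whole sample when $(\pi,\mu)$ is drawn from a prior.

\begin{lemma}\label{lem:known}
Let $h=1\wedge h_2$, $\pi_a=1/q$, and $\psi=\sum_i\psi_i\phi_i$ with $|\psi_i|\le1$. Let $\mathbb Q_\psi$ be the mixture in which $\mu_a=tz_a\psi$, with independent uniform signs $z_a$. If $c_1$ is a small enough constant, then ${\rm TV}(\mathbb Q_\psi,\mathbb Q_0)\le1/10$.
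\end{lemma}

\begin{proof}
Let $z'$ be an independent copy of $z$, and let $\beta=t^2\E\psi(X)^2\le t^2p$. Then
\[
1+\chi^2(\mathbb Q_\psi,\mathbb Q_0)=\E\Big(1+\frac\beta q\sum_az_az'_a\Big)^n\le\cosh^q(n\beta/q)\le\exp\Big(\frac{n^2\beta^2}{2q}\Big).
\]
The last exponent is $O(c_1^4)$ by \eqref{eq:root} and \eqref{eq:p}.
\end{proof}

For the second construction, let $m\ge4$ and $1\le R<R_{m-1}$. Take $\nu_0,\nu_1$ from Lemma~\ref{lem:dual} with $k=m-1$, and let $\nu_*$ be the point mass at $(1,1,0,0)$. Fix an integer $G\ge2$ such that $(G-w)/(G-1)\in I$ for all $w\in I$. This is possible because $\kappa_0<1<\kappa_1$.

Let $J=\lfloor q/(NG)\rfloor$. Form $NJ$ disjoint groups of $G$ arms, with $J$ groups of each \emph{type} $i=1,\ldots,N$, and call one arm of each group \emph{active}. Given $\omega\in\{0,1,*\}^N$, each group of type $i$ independently draws $(u,v,\theta,\theta')\sim\nu_{\omega_i}$. Its active arm $a$ has
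\[
q\pi_a=\begin{cases}u&\text{on }B_i,\\ v&\text{on }B_j,\ j\ne i,\\ 1&\text{elsewhere,}\end{cases}
\qquad\qquad \mu_a=t\Big(\theta\phi_i+\theta'\sum_{j\ne i}\phi_j\Big).
\]
Each other arm $a'$ of the group has $q\pi_{a'}=(G-q\pi_a)/(G-1)$ and $\mu_{a'}=0$. Arms in no group have propensity score $1/q$ and mean zero. Every group has total propensity score $G/q$ at every $x$, so the scores sum to one, and Assumptions \ref{a1}--\ref{a3} hold. Call the mixture $\mathbb M_\omega$. If $\Sigma_i$ is the sum of $(\theta-\theta')^2$ over the groups of type $i$, then
\begin{equation}\label{eq:dist}
D_{ij}^2=t^2(\Sigma_i+\Sigma_j)/q .
\end{equation}

\begin{lemma}\label{lem:unknown}
Suppose that $r_m>r_2$, and let $h=1\wedge h_m$. If $c_1$ is a small enough constant, then ${\rm TV}(\mathbb M_\omega,\mathbb M_{\omega'})\le1/5$ whenever $\omega$ and $\omega'$ have their entries $*$ in the same positions.
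\end{lemma}

\begin{proof}
Put $\lambda=nh^d/q$. Since $h_2<h\le h_m$, \eqref{eq:root} gives $qh^{4s}\lambda^m\le1<qh^{4s}\lambda^2$. In particular $\lambda<1$.

Condition on the covariates of all observations and on the groups to which their arms belong. The law of these variables does not depend on the drawn parameters, so the parameters keep their product prior. Call an observation \emph{informative} if its arm belongs to a group and $X\in\bigcup_jB_j$. The other observations have a conditional law free of the parameters. The conditional Kullback--Leibler divergence is therefore a sum over the groups.

Consider a group of type $i$ with $\omega_i\ne\omega'_i$. For an informative observation of this group with $X\in B_i$, the conditional probability that $(A,Y)=(a,y)$ is
\[
\frac{u+t\,y\,\phi_i(X)\,u\theta}{2G}\quad\text{if $a$ is active},\qquad \frac{G-u}{2G(G-1)}\quad\text{otherwise}.
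\]
For $X\in B_j$ with $j\ne i$, replace $(u,u\theta,\phi_i)$ by $(v,v\theta',\phi_j)$. Each of these probabilities lies in $V_1$ and is at least $\kappa_0/(4G)$.

Suppose that the group has $k$ informative observations. Each of their $(2G)^k$ joint outcomes has a probability that is a product of $k$ such factors, and so lies in $V_k$. Let $p_0,p_1$ be its integrals under $\nu_0,\nu_1$. If $k<m$, then $p_0=p_1$ by Lemma~\ref{lem:dual}(i). For general $k$, expand the product in powers of $t$. By Lemma~\ref{lem:dual}(ii), the constant term has the same integral under both measures, and the linear term integrates to zero. Both coefficients of each factor are at most one in absolute value, so $|p_0-p_1|\le2^{k+1}t^2$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence, the group contributes at most
\[
\mathbf 1(k\ge m)\,(2G)^k\,4^{k+1}t^4\,(4G/\kappa_0)^k\le\mathbf 1(k\ge m)\,C^kt^4,
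\]
where $C$ depends only on $G$ and $\kappa_0$.

The number of informative observations in a group is ${\rm Binomial}(n,Gp/q)$, and it equals $k$ with probability at most $(nGp/q)^k/k!$. There are at most $q$ groups. By \eqref{eq:p} and $\lambda<1$,
\[
{\rm KL}(\mathbb M_\omega,\mathbb M_{\omega'})\le qt^4\sum_{k\ge m}\frac{(CnGp/q)^k}{k!}\lesssim qt^4\lambda^m\le c_1^4 .
\]
Pinsker's inequality completes the proof.
\end{proof}

By Lemma~\ref{lem:dual}(iii), we can fix $\beta_0>\int f\,d\nu_0$ and $\beta_1<\int f\,d\nu_1$ with $\beta_1>R^2\beta_0$. By the law of large numbers, there is a constant $q_0\ge NG$ such that, for all $q\ge q_0$ and all $\omega$, the event
\begin{equation}\label{eq:good}
\Sigma_i\le J\beta_0\ \text{ whenever }\omega_i=0,\qquad \Sigma_i\ge J\beta_1\ \text{ whenever }\omega_i=1
\end{equation}
has prior probability at least $0.99$. For such $q$ we also have $J/q\ge1/(2NG)$.

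We use the second construction when $\pi$ is unknown, $r_m>r_2$ and $q\ge q_0$, and the first in all other cases. For $q<q_0$ we have $r_m\lesssim r_2$, because $ms/(4s+md)$ increases with $m$. In every case, therefore, $t\asymp\eps_m$.

\subsection*{Proof of Theorem~\ref{thm:minimax}}

Put $m=2$ in case (a). In both cases the claim is that $\mathfrak M_R(F)\asymp\eps_m$.

For the upper bound, let $e=\max_{i<j}\ell_R(\widehat D_{ij},D_{ij})$. Then $D\le\widehat D+e$ and $\widehat D\le RD+e$ entrywise, so $\ell_R\{F(\widehat D),F(D)\}\le e$. The loss is nonincreasing in $R$ and $N$ is fixed, so Theorem~\ref{thm:upper} gives $\E e\lesssim\eps_m$.

For the lower bound, note that every linkage statistic satisfies $\min D_{ij}\le F(D)\le\max D_{ij}$. In the first construction, compare $\psi=0$ with $\psi=\sum_i(i/N)\phi_i$. These give $F(D)=0$ and $F(D)\ge t/N$. In the second, compare $\omega=(0,\ldots,0)$ with $\omega=(1,\ldots,1)$. On the event \eqref{eq:good}, by \eqref{eq:dist}, these give respectively
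\[
RF(D)\le t\sqrt{2R^2\beta_0J/q}\qquad\text{and}\qquad F(D)\ge t\sqrt{2\beta_1J/q}.
\]
In either construction there are thus numbers $g_0<g_1$ with $g_1-g_0\gtrsim\eps_m$, such that $RF(D)\le g_0$ under one prior and $F(D)\ge g_1$ under the other, each with probability at least $0.99$. The two mixtures are within $1/5$ in total variation. For any estimator $\widehat F$, the two error probabilities of the test $\widehat F>(g_0+g_1)/2$ therefore sum to at least $4/5$. Under one of the priors, the loss is then at least $(g_1-g_0)/2$ with probability at least $0.39$. \qed

\medskip
For unknown $\pi$, this lower bound used only $m\ge4$ and $1\le R<R_{m-1}$.

\subsection*{Proof of Proposition~\ref{prop:limit}}

\emph{Lower bound.} Fix $m\ge4$ with $s/(md)\le\eta$. By Proposition~\ref{prop:crit}, $R_{m-1}>1$, and $R_{m-1}\to\infty$ as $\kappa_1\to\infty$. In either case of the proposition, the model thus contains one with $R<R_{m-1}$, and so $\mathfrak M_R(F)\gtrsim\eps_m$. For $q\le n$,
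\[
r_m=\{(q/n)^m/q\}^{s/(4s+md)}\ge\{(q/n)^m/q\}^{s/(md)}\ge n^{-\eta}r_\infty .
\]
The inequality $r_m\ge n^{-\eta}r_\infty$ extends to $q>n$, because $r_m$ is nondecreasing in $q$ and $r_\infty=1$ for $q\ge n$.

\emph{Upper bound.} It suffices to show $\E|\widehat D_{ij}-D_{ij}|\lesssim\eps_\infty$ for some estimator, using only $q\pi_a\ge\kappa_0$. We multiply undersmoothed estimates from separate folds, in the spirit of \citet{newey}. Let $h=h_2\vee h_\infty$, which we may assume is at most one, and let $K=\lceil nh^d/q\rceil$. Then $Kq/n\le2h^d$ and $qK^2\ge h^{-4s}$.

In each half of the sample, and for $x\in\{x_i,x_j\}$, estimate $\mu_a(x)$ by the mean outcome of the $K$ observations in arm $a$ nearest to $x$, breaking ties by index. Let $\xi$ be the largest of their distances to $x$. If the arm has fewer than $K$ observations, use the estimate zero and set $\xi=1$. Given all covariates and arms, the bias is at most $\xi^s$. For $r<1$, an observation lies in arm $a$ and within $r$ of $x$ with probability at least $c_0\kappa_0r^d/q$. The Chernoff bound gives $\Pb(\xi>r)\le\exp(-cnr^d/q)$ once $r^d\ge CKq/n$, for constants $c,C>0$. Hence $\E\xi^{2s}\lesssim h^{2s}$.

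Let $\tau=\mu(x_i)-\mu(x_j)$, and write its estimate from half $l$ as $\tau+\beta^{(l)}+\zeta^{(l)}$, where $\beta^{(l)}$ is the conditional bias. The $\zeta^{(l)}_a$ are conditionally centered and independent, with variances at most $4/K$. Let $\widehat T$ be $1/q$ times the inner product of the two estimates. Expanding the product and applying the Cauchy--Schwarz inequality,
\[
\E|\widehat T-D_{ij}^2|\lesssim D_{ij}h^s+h^{2s}+\frac{D_{ij}+h^s}{\sqrt{qK}}+\frac1{K\sqrt q}\lesssim D_{ij}h^s+h^{2s}.
\]
The error of $(\widehat T\vee0)^{1/2}$ is at most $|\widehat T-D_{ij}^2|^{1/2}$, and also at most $|\widehat T-D_{ij}^2|/D_{ij}$. Using the first bound if $D_{ij}\le h^s$ and the second otherwise, its expectation is $O(h^s)=O(\eps_\infty)$. \qed

\subsection*{Proof of Theorem~\ref{thm:recovery}}

(a) Let $R'=1$ if $\pi$ is known and $R'=R_m$ otherwise, so that $R'<R$. Work on the event \eqref{eq:sandwich} with distortion $R'$. Choose $C$ so large that $2e<(1-R'/R)\Delta$. Let $\Delta'\ge\Delta$ be the smallest between-cluster distance. Every within-cluster entry of $\widetilde D$ is at most $R'\Delta'/R+e$. This is less than $\Delta'-e$, which is at most every between-cluster entry. Each of the three algorithms therefore completes all merges within the clusters before making any merge between them.

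(b) In the first construction, compare $\psi=\phi_3$ with $\psi=\phi_2$. The partitions $\{1,2\},\{3\}$ and $\{1,3\},\{2\}$, respectively, are $(R,t)$-separated.

In the second construction, compare $\omega=(*,0,1)$ with $\omega=(*,1,0)$. Under the former, $\Sigma_1=0$, and on the event \eqref{eq:good},
\[
D_{12}^2\le t^2\beta_0J/q,\qquad D_{13}^2\wedge D_{23}^2\ge t^2\beta_1J/q .
\]
So $\{1,2\},\{3\}$ is $(R,c\,\eps_m)$-separated for a constant $c>0$. Under the latter, the same holds for $\{1,3\},\{2\}$.

In either construction the two mixtures are within $1/5$ in total variation, and no hierarchy contains both $\{1,2\}$ and $\{1,3\}$. Under one of the priors, the partition is thus separated and not recovered with probability at least $0.39$. Some distribution in the support of that prior has the required property. \qed

\subsection*{Proof of Corollary~\ref{cor:threshold}}

We have $\eps_m\to0$ if and only if $q=o(n^{m/(m-1)})$. In that case, apply Theorem~\ref{thm:recovery}(a) with $\delta\to0$ so slowly that $\eps_m\log^{s/d}(N/\delta)\to0$.

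Otherwise $\eps_m$ is bounded away from zero along a subsequence, and so is the value of $h$ in the constructions. Along this subsequence, the uniform law on $\{x_1,x_2,x_3\}$ satisfies \eqref{eq:p} with a fixed constant. It also satisfies Assumption \ref{a3}, since $c_0\le1/3$. The proof of Theorem~\ref{thm:recovery}(b) applies with this law of $X$, and gives a separation bounded away from zero. \qed

\subsection*{Proof of Corollary~\ref{cor:density}}

(a) On the event \eqref{eq:sandwich}, $D_{ij}\le b$ implies $\widetilde D_{ij}\le Rb+e$, and $\widetilde D_{ij}\le b$ implies $D_{ij}\le b+e$. So $\mathcal G_{b,k}(D)$ is a subgraph of $\mathcal G_{Rb+e,k}(\widetilde D)$, and $\mathcal G_{b,k}(\widetilde D)$ is a subgraph of $\mathcal G_{b+e,k}(D)$.

(b) Call the $k$th smallest distance from a unit to the other units its radius. Then $F_{ij,k}(D)$ is the minimum, over paths from $i$ to $j$, of the largest radius or edge length on the path. Order statistics, maxima and minima are nondecreasing and commute with $z\mapsto cz+t$ for $c\ge0$. Hence $F_{ij,k}$ is a linkage statistic. \qed

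\end{document}
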